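# Beyond the Cut-off: Throughput Laws for Location Based Random Access Games with Successive Interference Cancellation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the throughput of selfish transmitters that know only their own locations when their sink performs successive interference cancellation. The nodes form a homogeneous Poisson process with mean $n$ on a disk, use equal powers, and pay a common cost $c$ for a failed packet. Path loss follows a power law. A decoding attempt succeeds with probability $\exp(-h(1/(b\cdot\mathrm{SINR})))$, where $b$ is the processing gain and $h$ is a nonnegative convex Lipschitz function vanishing exactly on $[0,1]$. The signal-to-noise ratio at the boundary is at least $2/b$.

For large $n$, and for $b$ between a positive constant and $\sqrt n$, no Nash equilibrium is a cut-off strategy, and every equilibrium has throughput $\Theta(b^2\ln(1+\frac{\ln n}{b}))$. For fixed $b$, the throughput is $\frac{c}{1+c}(\lfloor b\rfloor+1)(\lfloor b\rfloor+2)\ln\ln n+O(1)$. Selfish nodes attain a constant fraction of the perfect information throughput exactly when $b=\Omega(\ln n)$, whereas cooperative nodes with the same information need only $b=\Omega(\ln\ln n)$. If $b/\ln n\to\infty$ and $b=n^{o(1)}$, the fraction attained at every equilibrium tends to $\frac{c}{1+c}$.

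## Categories and Subject Descriptors

C.2 [**Computer-Communication Networks**]: Wireless communication

## 1. INTRODUCTION

### 1.1 Background and Motivation

Inaltekin, Chiang and Poor [1] introduced a random access game in which each node knows its own distance to a sink, but only the distribution of the other distances. Their sink captures the packet of the closest transmitter. They found a *cut-off phenomenon*: a selfish node transmits exactly when it lies within a critical distance. They proposed multipacket reception as a next step.

That step raises a basic design question. If access decisions are left to selfish and poorly informed nodes, how much of a multiuser receiver's capability will they use? We answer it for successive interference cancellation (SIC), which decodes and subtracts packets from the strongest to the weakest. Without power control, SIC relies on the power differences created by node locations. A distant node can now succeed behind several closer ones, provided that it does not spoil their decoding.

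Our model has a Poisson population with mean $n$, a common failure cost $c$, and a processing gain $b\le\sqrt n$ bounded away from zero. The decoding curve and the noise satisfy the assumptions in Section 2.1. We show that the cut-off phenomenon disappears for large $n$, and that every equilibrium delivers

$$\Theta\Big(b^2\ln\Big(1+\frac{\ln n}{b}\Big)\Big)$$

packets per slot. A scheduler that sees all locations delivers $\Theta(b\ln n)$.

We also find the leading constants for fixed $b$ and for $\ln n\ll b=n^{o(1)}$, and we separate the loss due to imperfect information from the loss due to selfishness. For a fixed $b<1$, imperfect information lowers the throughput from order $\ln n$ to order $\sqrt{\ln n}$, and selfishness lowers it further to $\frac{2c}{1+c}\ln\ln n+O(1)$. For $\ln n\ll b=n^{o(1)}$, the two losses together amount to the factor $\frac{c}{1+c}+o(1)$.

The proofs follow one quantity, the *slack*. It is the amount by which the probability that SIC gets past a given distance exceeds a node's break-even probability. Nodes enter until their own risk uses up the slack. A decoding failure has on the order of $b$ packets responsible for it, so each unit of traffic consumes roughly a fraction $1/b$ of the slack left for more distant nodes.

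### 1.2 Related Work

Selfish access with multipacket reception was studied under perfect information in [2], and with private channel states in [3] and [4]. The latter works concern the existence, threshold form and uniqueness of equilibria. Threshold policies arise when the success probability is monotone in a node's own channel state [3], and SIC lacks this monotonicity. Access games in Poisson ad hoc networks without cancellation appear in [5].

The closest physical model is that of Zhang and Haenggi [6], who analyze SIC for non-strategic Poisson transmitters with a power-law density. In their setting the sum rate stays bounded as the per-user rate tends to zero. Li and Dai [7] optimize the sum rate of slotted ALOHA with SIC. Choi studies ALOHA with preassigned received power levels, both as a game [8] and cooperatively [9]. Square-root growth in the number of levels appears in [9], and our cooperative benchmark extends that observation. The use of low-rate codes and cancellation to approach multiple access capacity goes back to Viterbi [10].

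To our knowledge, the equilibrium scaling laws below are new. We use Myerson's formulation of Poisson games [11] and standard Poisson process identities [12].

## 2. NETWORK MODEL AND NODE STRATEGIES

### 2.1 Network Model

Nodes form a homogeneous Poisson process with mean $n$ on the unit disk, whose center is the sink. A node at distance $d$ is received with power $d^{-\alpha}$, where $\alpha>0$. The noise power is $\nu$.

The *level* of a node is $u=\ln(nd^2)$. Put $K=\ln n$ and $\gamma=\alpha/2$. Levels form a Poisson process on $(-\infty,K]$ with intensity $e^u\,du$, and level $u$ is received with power $e^{\gamma(K-u)}$. We identify packets with their levels. For a set $\eta$ of transmitted packets, let

$$X_y=\nu e^{-\gamma(K-y)}+\sum_{z\in\eta,\ z>y}e^{-\gamma(z-y)}.$$

This is the inverse of the signal-to-interference-plus-noise ratio (SINR) at level $y$ after all stronger packets have been cancelled.

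The sink decodes in order of increasing level and stops at its first failure. Given the levels, attempts are independent, and the attempt on $y$ succeeds with probability $\exp(-h(X_y/b))$. Here $h:[0,\infty)\to[0,\infty)$ is convex, Lipschitz, and zero exactly on $[0,1]$. Thus decoding is certain at SINR $1/b$ or more, and may deteriorate arbitrarily steeply below that value. The ideal threshold receiver is treated in Section 4.

We realize this rule by giving each packet an independent unit exponential *mark*. A packet $y$ is *bad* if its mark is below $h(X_y/b)$, and *good* otherwise. Let $B=B(\eta)$ be the lowest level of a bad packet, with $B=\infty$ if there is none. A packet $y$ is decoded exactly when $y<B$. Adding a packet cannot increase $B$, and does not change whether any weaker packet is bad.

Throughout, we fix $b_0>0$ and assume

$$b_0\le b\le\sqrt n,\qquad 0\le\nu\le b/2. \tag{1}$$

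We put $m=\lfloor b\rfloor+2$, so that $m-2\le b<m-1$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless we say that $b$ is fixed, they depend only on $\alpha,h,c,b_0$. The same applies to $O$, $\Theta$ and "large $n$". In particular, $m=\Theta(b)$.

### 2.2 Node Strategies

As in [1], a node receives $1$ for a success, $-c<0$ for a failure, and $0$ for backing off. Its break-even success probability is $\tau=c/(1+c)$.

DEFINITION 1. *A strategy is a measurable function $s:(-\infty,K]\to[0,1]$ giving the transmission probability at each level. It is a cut-off strategy if $s(u)=\mathbf 1\{u<u^*\}$ almost everywhere for some $u^*\le K$.*

Under $s$, the transmitted packets form a Poisson process $\eta$ with intensity $\Lambda(du)=s(u)e^u du$, whose total mass we denote by $|\Lambda|$. Write $\eta+v$ for $\eta$ with an independently marked packet added at $v$. We repeatedly use the Mecke formula [12],

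$$\mathbb E\sum_{z\in\eta}f(z,\eta)=\int\mathbb E f(z,\eta+z)\,\Lambda(dz)\qquad(f\ge0).$$

The success probability at level $v$ and the throughput, which is the mean number of decoded packets, are

$$g(v)=\mathbb P\{B(\eta+v)>v\},\qquad T=\int g\,d\Lambda.$$

DEFINITION 2. *A strategy is a Nash equilibrium if $s=1$ almost everywhere on $\{g>\tau\}$ and $s=0$ almost everywhere on $\{g<\tau\}$.*

Equilibria exist. The strategies form a convex, weak\* compact, metrizable subset of $L^\infty(e^udu)$. Expanding $g(v)$ according to the number of packets shows that it is weak\* continuous in $s$, since the $k$th term is continuous and bounded by $n^k/k!$. By dominated convergence, $s\mapsto g$ is continuous into $L^1(e^udu)$. Hence $\int s'(g-\tau)e^udu$ is jointly continuous in $(s',s)$ and affine in $s'$. The best-response correspondence therefore has a closed graph and nonempty convex values, so it has a fixed point [13].

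## 3. NASH EQUILIBRIA AND THEIR THROUGHPUT

### 3.1 Properties of Packet Success Probability

Fix an equilibrium. Define the slack and two risks by

$$S(v)=\mathbb P\{B>v\}-\tau,$$
$$p(v)=\mathbb P\{B(\eta+v)=v\},\qquad q(v)=\mathbb P\{B(\eta+v)<v<B(\eta)\}.$$

Thus $p$ is the risk of being the first bad packet, and $q$ is the risk of failing by spoiling a stronger one. These functions are continuous because $\Lambda$ has no atoms. The slack is non-increasing, $S(-\infty)=1-\tau$, and

$$g-\tau=S-p-q,\qquad -dS=p\,d\Lambda, \tag{2}$$

where the second identity follows from the Mecke formula.

For a deterministic level $y$, let $M(y)=\mathbb EX_y$. Then $M(y)\le e^{\gamma(y-u)}M(u)$ for $y\ge u$, and

$$\gamma\int_u^vM(y)\,dy=\Lambda(u,v]+M(v)-M(u),\qquad \gamma\int_{-\infty}^KM(y)\,dy=|\Lambda|+\nu. \tag{3}$$

Replace each interference term of $X_y$ by a Bernoulli variable with that mean, and the noise term by a Poisson variable with that mean. The result is a Poisson variable $N$ with mean $M(y)$ and $\mathbb E[N\mid\eta]=X_y$. Jensen's inequality and $(N-k+1)_+\le\binom Nk$ give

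$$\mathbb E(X_y-k+1)_+\le M(y)^k/k!\qquad(k=1,2,\dots). \tag{4}$$

The same comparison and Chernoff's bound give, for $0<\varepsilon<1$,

$$M(y)\le(1-\varepsilon)b\quad\Longrightarrow\quad\mathbb P\{X_y>b-1\}\le2e^{-\varepsilon^2b/4}. \tag{5}$$

Both estimates hold for every strategy.

PROPERTY 1. *The following hold.*

- *(a) $p+q\le S$ on the support of $\Lambda$, and $q\le S$ everywhere.*
- *(b) $S(v)\ge S(u)e^{-\Lambda(u,v]}>0$ for $u<v$.*
- *(c) $\Lambda[u,u+1]\le Cm$ for every $u$.*

PROOF. On the support, $g\ge\tau$, so (2) gives the first part of (a). The support is unbounded below because $g(-\infty)=1$. Given $v$, let $u\le v$ be the last support point. Almost surely no packet lies in $[u,v]$, and a packet at $u$ interferes with stronger packets at least as much as one at $v$. Hence $q(v)\le q(u)\le S(u)=S(v)$.

Part (b) follows from $-dS\le S\,d\Lambda$.

For (c), let $\lambda=\Lambda[u,u+1]>0$, and let $v$ be the lowest support point of this interval. By Chebyshev's inequality, the interval has at least $\lambda/2$ packets with probability at least $1-4/\lambda$. Therefore

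$$\tau\le g(v)\le4/\lambda+\exp\big(-h(e^{-\gamma}\lambda/2b)\big).$$

Since $h(x)\to\infty$, this forces $\lambda\le Cm$. □

Put $u_0=\ln m+C_0$, with the constant $C_0\ge1$ chosen so that $e^{u_0}$ exceeds the bound in (c). Then *every closed unit interval in $[u_0,K]$ contains a level with $g\le\tau$*. Otherwise all nodes in it would transmit, contradicting (c).

Next, choose an integer $r$ and a reciprocal integer $\delta\le1$ with $(r-1)e^{-\gamma\delta}>b$. Among $r$ or more packets in an interval of length $\delta$, the strongest is bad whenever its mark is below $h((r-1)e^{-\gamma\delta}/b)$. Let $\rho>0$ be the probability of such a mark. We use two choices.

- In general, $\delta=1$ and $r=\lceil2e^\gamma b\rceil+1$. Then $m\le r\le Cm$ and $\rho\ge\kappa$.
- When $b$ is fixed, $r=m$ and $\delta$ is small. Constants may then depend on $b$.

PROPERTY 2. *For every $u\le K$, $\ \Lambda[u,u+1]\le Cm\,S(u)^{1/(r-1)}$.*

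PROOF. Since $S$ is non-increasing, it suffices to bound $\lambda=\Lambda(I)>0$ for $I=[u,u+\delta)$. Let $\eta_0=\eta\setminus I$. Obtain $\eta_i$ by adding independent marked packets $z_1,\dots,z_i$ with law $\Lambda|_I/\lambda$.

We have $\mathbb P\{B(\eta_0)\ge u+\delta\}\ge\mathbb P\{B>u\}\ge\tau$. Given $\eta_0$, the probability that $B(\eta_r)<u+\delta$ is at least $\rho$. Considering the first addition that brings $B$ below $u+\delta$, we obtain

$$\sum_{i=1}^r\mathbb P\{B(\eta_i)\le z_i<B(\eta_{i-1})\}\ge\rho\tau.$$

For $1\le i\le r$, the probability that $\eta$ has exactly $i-1$ packets in $I$ is at least $e^{-\lambda}\min(1,\lambda/r)^{r-1}$. Hence

$$S(u)\ge\frac1\lambda\int_I(p+q)\,d\Lambda\ge\rho\tau e^{-\lambda}\min(1,\lambda/r)^{r-1}.$$

Take $(r-1)$th roots and use $\lambda\le Cr$. □

PROPERTY 3. *There is a constant $A$ such that, for every $u\le K$, the event*

$$\mathcal C(u)=\{\eta\text{ has more than }Ami\text{ packets in }[u-i,u-i+1)\text{ for some integer }i\ge1\}$$

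*has probability at most $4^{-m}S(u)$.*

PROOF. A Poisson variable with mean $\lambda$ exceeds $a\ge\lambda$ with probability at most $(e\lambda/a)^a$. For large $A$, Properties 2 and 1 bound the probability of the $i$th event by

$$(C/A)^{Ami}S(u-i)\le(C/A)^{Ami}e^{Cmi}S(u).$$

Choose $A$ with $(C/A)^Ae^C\le1/8$ and sum over $i$. □

The next property says that moving outward removes a definite part of a node's risk. For $u<v\le K$, put $q(u,v)=\mathbb P\{B(\eta+v)<u<B(\eta)\}$.

PROPERTY 4. *There is a constant $D>0$ such that, with $\chi(t)=(1-e^{-Dt})/(1-e^{-D})$,*

$$q(u,v)\le\big(\chi(e^{-\gamma(v-u)})+4^{-m}\big)S(u).$$

*In particular, there is a constant integer $W\ge1$ such that $q(u,v)\le S(u)/4$ whenever $v\ge u+W$.*

PROOF. Define

$$H(t)=\sum_{y\in\eta,\ y<u}h\Big(\frac{X_y+te^{-\gamma(u-y)}}b\Big),\qquad\Delta=H(1)-H(0).$$

Then $q(u)=\mathbb E[e^{-H(0)}(1-e^{-\Delta})]$. For $t=e^{-\gamma(v-u)}$, convexity gives

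$$q(u,v)=\mathbb E[e^{-H(0)}-e^{-H(t)}]\le\mathbb E[e^{-H(0)}(1-e^{-t\Delta})].$$

Outside $\mathcal C(u)$, the Lipschitz condition gives $\Delta\le(C/b)\sum_iAmi\,e^{-\gamma(i-1)}\le D$ for a constant $D$. The ratio $(1-e^{-t\Delta})/(1-e^{-\Delta})$ increases with $\Delta$, because $x/(e^x-1)$ decreases. Thus $q(u,v)\le\chi(t)q(u)+\mathbb P(\mathcal C(u))$. Apply Properties 1(a) and 3. □

PROPERTY 5. *For $u_0\le u\le K-W-1$, $\ M(u)\ge\kappa m\,S(u)^{1/(m-1)}$.*

PROOF. Let $Z(u,v)$ be the mean number of bad packets of $\eta+v$ in $[u,v]$. Whenever $v>u$ and $g(v)\le\tau$,

$$S(u)\le\mathbb P\{B(\eta)>u,\ B(\eta+v)\le v\}\le q(u,v)+Z(u,v). \tag{6}$$

Choose such a $v$ in $[u+W,u+W+1]$. Property 4 gives $S(u)\le2Z(u,v)$.

The number $\bar M=e^{\gamma(W+1)}M(u)$ bounds both $\Lambda[u,v]$ and $M$ on $[u,v]$. A packet with inverse SINR $x$ is bad with probability at most $C(x-m+2)_+$. By (4), $v$ is bad with probability at most $C\bar M^{m-1}/(m-1)!$.

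Adding $v$ raises each $X_y$ by at most $1$. So a packet at $y\in[u,v)$ is bad with probability at most $C\bar M^{m-2}/(m-2)!$, by (4) if $m\ge3$ and trivially if $m=2$. Hence

$$Z(u,v)\le C\bar M^{m-1}/(m-2)!\le(CM(u)/m)^{m-1}.\qquad\square$$

PROPERTY 6. *Let $\omega(v)=\min(1,me^{-v})$. Then $g(v)\le\tau+C\omega(v)$ for all $v$.*

PROOF. We may assume $v\ge u_0+1$ and $g(v)>\tau$. Let $u<v$ be the last level with $g(u)\le\tau$. Then $u\ge v-1$ and $s=1$ almost everywhere on $(u,v)$, so Property 1(c) gives $v-u\le Cme^{-v}$.

Write $g(w)=\mathbb Ee^{-H_w}$, where $H_w$ is the sum of $h(X_y/b)$ over packets $y\le w$, computed in $\eta+w$. Moving the added packet from $u$ to $v$ lowers $X_y$, for $y<u$, by at most $\gamma(v-u)e^{-\gamma(u-y)}$.

Let $y_1\le v$ be the first packet of $\eta+v$ above $u$. Then

$$X_{y_1}(\eta+v)\ge X_u(\eta+u)-\gamma(v-u).$$

This is immediate if $y_1=v$. Otherwise the term due to $y_1$, which is at most $1$, is replaced by $e^{-\gamma(v-y_1)}$, and the other terms increase. Consequently,

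$$H_u-H_v\le\frac Cb(v-u)\Big(1+\sum_{y\in\eta,\ y<u}e^{-\gamma(u-y)}\Big).$$

By Property 1(c), $g(v)-g(u)\le\mathbb E(H_u-H_v)_+\le C(v-u)$. □

Property 1(c) and $\Lambda(-\infty,\ln m]\le m$ give $\int_u^K\omega\,d\Lambda\le Cm\,\omega(u)$. In particular,

$$\tau|\Lambda|\le T\le\tau|\Lambda|+Cm. \tag{7}$$

### 3.2 Decay of the Slack

We now bound from both sides the rate at which traffic consumes the slack. Put $G(u)=\int_u^KS\,d\Lambda$.

PROPERTY 7. *For $-\infty\le u<v\le K$,*

$$S(v)\le C\big(S(u)+\omega(u)\big)e^{-\kappa\Lambda(u,v]/m}.$$

PROOF. Outside $\mathcal C(z)$, there are at most $AmW^2$ packets in $[z-W,z)$. Properties 3 and 4 therefore give

$$p(z)+q(z)\le\tfrac12S(z-W)+\mathbb P\{z-W\le B(\eta+z)\le z,\ \#(\eta\cap[z-W,z))\le AmW^2\}.$$

Integrate against $\Lambda$ over $z>u$. By the Mecke formula, the last term counts packets that are among the first $AmW^2+1$ starting from $B$, on the event $u-W<B\le K$. Its integral is thus at most $CmS(u-W)$. Also,

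$$\int_u^K\big(S(z-W)-S(z)\big)\Lambda(dz)=\mathbb E\,\Lambda\{z>u:\ B\le z<B+W\}\le CmS(u-W).$$

Since $S\le p+q+C\omega$, we obtain

$$G(u)\le\tfrac12G(u)+Cm\big(S(u-W)+\omega(u)\big).$$

The integral of $S$ over an interval of length at most $W$ is at most $Cm$ times its value at the left endpoint. Shifting $u$ by $W$, we conclude that, for all $u\le K$,

$$\bar G(u):=\int_u^K(S+\omega)\,d\Lambda\le Cm\big(S(u)+\omega(u)\big).$$

Hence $-d\bar G\ge\kappa\bar G\,d\Lambda/m$, and $\bar G(w)\le\bar G(u)e^{-\kappa\Lambda(u,w]/m}$ for $w\ge u$.

If $\Lambda(u,v]\le m$, the claim follows from monotonicity of $S$. Otherwise choose $w>u$ with $\Lambda(w,v]=m$ and use $mS(v)\le\bar G(w)$. □

PROPERTY 8. *Let $0<\varepsilon<1$ and $-\infty\le u\le K$. If $M\le(1-\varepsilon)b$ on $(u,K]$, then*

$$S(K)\ge S(u)e^{-|\Lambda|/(\varepsilon b)}.$$

PROOF. Fix $v\ge u$ and put $w_z(y)=e^{-\gamma(z-y)}\mathbf 1\{v<y<z\}$, with $w_z(\infty)=0$. The noise terms in $X_B$ and $M(B)$ cancel, so the Mecke formula gives

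$$\mathbb E[X_B-M(B);\ v<B\le K]=\int_v^K\mathbb E\big[w_z(B(\eta+z))-w_z(B(\eta))\big]\Lambda(dz).$$

If $B(\eta)<z$, the difference on the right is nonpositive, because $w_z$ is non-decreasing below $z$. If $B(\eta)>z$, it is at most $\mathbf 1\{B(\eta+z)<z\}$. So the right side is at most $\int_v^Kq\,d\Lambda\le G(v)$.

A bad packet has $X_B>b$, so the left side is at least $\varepsilon b(S(v)-S(K))$. Therefore $\Gamma=G+\varepsilon bS(K)$ satisfies $\Gamma\ge\varepsilon bS$ on $[u,K]$. Then $-d\Gamma=S\,d\Lambda\le\Gamma\,d\Lambda/(\varepsilon b)$, which yields

$$\varepsilon bS(K)=\Gamma(K)\ge\Gamma(u)e^{-|\Lambda|/(\varepsilon b)}\ge\varepsilon bS(u)e^{-|\Lambda|/(\varepsilon b)}.\qquad\square$$

### 3.3 Throughput of Nash Equilibrium Strategies

THEOREM 1. *In the model of Section 2, for large $n$ and uniformly over $b$ and $\nu$ satisfying (1), every Nash equilibrium has*

$$T=\Theta\Big(b^2\ln\Big(1+\frac{\ln n}b\Big)\Big),$$

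*and no Nash equilibrium is a cut-off strategy.*

PROOF. Since $\tau|\Lambda|\le T\le|\Lambda|$, it suffices to estimate $|\Lambda|$.

For the upper bound, let $x_j=\Lambda(-\infty,j]/m^2$. Properties 7 and 2 give $x_{j+1}-x_j\le(C/m)e^{-\kappa x_j}$, and hence $e^{\kappa x_{j+1}}-e^{\kappa x_j}\le C/m$. Since $x_0\le m^{-2}$, summation gives $|\Lambda|\le Cm^2\ln(1+K/m)$.

For the lower bound, Property 2 and $\nu\le b/2$ provide a constant $C_1$ such that $S(u)\le e^{-C_1m}$ implies $M\le3b/4$ on $[u,K]$. Enlarge $C_1$ so that $e^{-C_1m}<1-\tau$. Either $S(K)\ge e^{-C_1m}$, or $S$ takes this value at some level and Property 8 applies there. In both cases,

$$S(K)\ge\exp(-C_1m-4|\Lambda|/b).$$

Property 5 now gives $M\ge\kappa m\exp(-C|\Lambda|/m^2)$ on $[u_0,K-W-1]$, an interval of length at least $K/3$. By (3), the number $x=(|\Lambda|+\nu)/m^2$ satisfies

$$e^{(C+1)x}-1\ge xe^{Cx}\ge\kappa K/m.$$

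Thus $|\Lambda|+\nu\ge\kappa m^2\ln(1+K/m)$. The term $\nu\le m$ can be absorbed because $m^2\ln(1+K/m)\ge m\ln(1+K)$.

Finally, a cut-off equilibrium would have $|\Lambda|=e^{u^*}\le Cm$ by Property 1(c). This contradicts the lower bound for large $n$. □

For fixed $b$, we can count the packets responsible for a failure precisely. The resulting leading constant depends on neither $\alpha$ nor $h$.

THEOREM 2. *In the model of Section 2, fix $b>0$ and let $m=\lfloor b\rfloor+2$. As $n\to\infty$, uniformly over Nash equilibria,*

$$T=\frac c{1+c}\,m(m-1)\ln\ln n+O(1).$$

PROOF. *Step 1: the size of the slack.* Put $a=S^{1/(m-1)}$. Property 2 with $r=m$ gives $\Lambda[u,u+1]\le Ca(u)$. By Property 1(b), $1/a$ increases by at most $C$ over a unit interval, and $a(0)\ge\kappa$. Thus

$$S(u)\ge\kappa u^{-(m-1)}\qquad(1\le u\le K). \tag{8}$$

In particular, $\omega\le CS$ on $[1,K]$. For $u_0\le u<v\le K':=K/2$, Property 5, (3) and Property 7 give

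$$\kappa(v-u)a(v)\le\int_u^vM(y)\,dy\le C+C\ln\frac{a(u)}{a(v)}.$$

So the part of $[u_0,v]$ on which $2^ia(v)\le a<2^{i+1}a(v)$ has length at most $C2^{-i}/a(v)$. Summing over $i\ge0$ gives $a(v)\le C/v$. Monotonicity extends this bound up to $K$. Therefore

$$S(u)=\Theta(u^{-(m-1)}),\qquad\Lambda[u,u+1]\le C/u\qquad(1\le u\le K). \tag{9}$$

*Step 2: a typical failure has exactly $m$ pivotal packets.* Call $z\in\eta$ *pivotal* if $B(\eta)\le z<B(\eta-z)$, and let $N$ be the number of pivotal packets. By the Mecke formula, their mean number in an interval is the integral of $p+q$ against $\Lambda$ over that interval.

For a level $y\le K'$, let $z_1<z_2<\cdots$ be the packets above $y$. Put $\pi_j=e^{-\gamma(z_j-y)}$, with $\pi_j=0$ if $z_j$ does not exist. For $j\ge i$, we have $\pi_j\le(\pi_1\cdots\pi_{i-1}\pi_j)^{1/i}$. Summing over all sets of $i$ packets and using (9), we get, for fixed $i\ge1$ and $\theta>0$,

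$$\mathbb E\sum_{j\ge i}\pi_j^\theta\le\frac1{i!}\Big(\int_y^Ke^{-\gamma\theta(z-y)/i}\Lambda(dz)\Big)^i\le C(1+y_+)^{-i}. \tag{10}$$

Let $R_y=\nu e^{-\gamma(K-y)}+\sum_{j\ge m}\pi_j$. Since $y\le K/2$, we have $\mathbb ER_y\le C(1+y_+)^{-m}$.

Suppose $y\in\eta$ and condition on all levels. The probability that a packet is bad is a Lipschitz function of its inverse SINR, and vanishes on $[0,m-2]$. Consider three exceptional events.

1. The packet $y$ is bad, and becomes good when one $z_j$ with $j\ge m$ is removed. The mean number of such $j$ is at most $CR_y$.
2. The packet $y$ stays bad when one $z_j$ with $j<m$ is removed, or it is bad and $z_{m-1}$ does not exist. The relevant inverse SINR is at most $m-2+R_y$, so this has probability at most $CR_y$.
3. Both $y$ and some $z_j$ with $j<m$ are bad. Here $X_y\le m-2+\pi_{m-1}+R_y$ and $X_{z_j}\le m-2+R_y/\pi_j$. By independence of marks, the probability for each $j$ is at most $C(\pi_{m-1}+R_y)\min(1,R_y/\pi_j)\le CR_y$.

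If $B=y$ and none of these events occurs, the pivotal packets are exactly $y,z_1,\dots,z_{m-1}$. Whenever $B=y$, any further pivotal packet is counted in the first item. The Mecke formula and (9) therefore give, for $1\le u\le K'$,

$$\mathbb E\big[|N-m|;\ u<B\le K'\big]\le C\int_u^{K'}y^{-m}\Lambda(dy)\le Cu^{-m}. \tag{11}$$

*Step 3: boundary terms.* For $1\le w\le K'$, let $Y(w)$ be the number of pivotal packets above $w$ if $B\le w$, and zero otherwise. If $B=y\le w$ and $z_j>w$ is pivotal, then removing $z_j$ changes $y$ from bad to good. Given the levels, this has probability at most $C\pi_j$. For $j<m-1$ we use instead the bound $C(\pi_{m-1}+R_y)$, in which all packets involved also lie above $w$. So the mean contribution of $y$, given the levels, is at most

$$C\Big(\nu e^{-\gamma(K-y)}+\sum_{j\ge m-1,\ z_j>w}\pi_j\Big)\le Ce^{-\gamma(w-y)/2}\Big(e^{-\gamma K/2}+\sum_{j\ge m-1}\pi_j^{1/2}\Big).$$

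By (10) and (9),

$$\mathbb EY(w)\le C\int_{-\infty}^we^{-\gamma(w-y)/2}(1+y_+)^{-(m-1)}\Lambda(dy)\le Cw^{-m}.$$

*Step 4: integration.* The number of pivotal packets in $(u,K']$ equals $N\mathbf 1\{u<B\le K'\}+Y(u)-Y(K')$. Also, $0\le S-p-q\le C\omega$ on the support of $\Lambda$. Together with (11) and Step 3, this gives

$$\int_u^{K'}S\,d\Lambda=m\big(S(u)-S(K')\big)+O(u^{-m}).$$

Define $\hat S(u)=S(K')+\frac1m\int_u^{K'}S\,d\Lambda$. By (9), $S(u)/\hat S(u)=1+O(1/u)$ for $u$ beyond a constant $u_1$. Hence

$$m\ln\frac{\hat S(u_1)}{\hat S(K')}=\int_{u_1}^{K'}\frac S{\hat S}\,d\Lambda=\Lambda(u_1,K']+O(1).$$

By (9), the left side is $m(m-1)\ln K+O(1)$, and $\Lambda$ has mass $O(1)$ outside $(u_1,K']$. Now apply (7). □

### 3.4 Comparison with Cooperative Nodes

Let $T_{\rm coop}$ be the supremum of the throughput over all strategies in Definition 1. Let $T_{\rm perf}$ be the best throughput of a scheduler that sees all locations and chooses the transmitters. The receiver is the same in both cases.

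THEOREM 3. *In the model of Section 2, for large $n$,*

$$T_{\rm perf}=\Theta(b\ln n),\qquad\kappa b(\ln n)^{1-1/m}\le T_{\rm coop}\le Cb(\ln n)^{1-\kappa/m}.$$

*For fixed $b$, $T_{\rm coop}=\Theta((\ln n)^{1-1/m})$. If $b/\ln\ln n\to\infty$ and $b=n^{o(1)}$, both throughputs equal $(1+o(1))\frac\alpha2b\ln n$.*

PROOF. *Upper bounds.* Fix $\varepsilon\in(0,1]$ and call a packet *light* if $X_y\le(1+\varepsilon)b$. Subtract the packets in order of increasing level. Each light packet reduces the remaining power, including noise, by a factor of at least $1+1/((1+\varepsilon)b)$. This power is at most $(1+2b)e^{\gamma K}$ just before the first light packet of nonnegative level, and at least $1$ just before the last. So the number of such packets is at most

$$J_\varepsilon=1+\frac{\gamma K+\ln(1+2b)}{\ln\big(1+1/((1+\varepsilon)b)\big)}.$$

The $i$th packet that is not light is decoded with probability at most $e^{-ih(1+\varepsilon)}$. The mean number of nodes at negative levels is $1$. Thus, under any scheduler, the number of decoded packets satisfies

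$$\mathbb E(N_{\rm dec}-J_\varepsilon)_+\le C_\varepsilon. \tag{12}$$

This proves both upper bounds on $T_{\rm perf}$.

For $T_{\rm coop}$, take any strategy and cover $[0,K]$ by $J\le CK$ consecutive intervals $I_j$ of length $\delta$. Call $I_j$ *jammed* if it has at least $r$ packets and the mark of the strongest is below $h((r-1)e^{-\gamma\delta}/b)$. These events are independent. With $x_j=\min(1,\Lambda(I_j)/r)$, their probabilities satisfy

$$\beta_j\ge\rho\,e^{-rx_j}(rx_j)^r/r!\ge\rho(x_j/e)^r.$$

Nothing beyond a jammed interval is decoded. If only the packets in $I_j$ were sent, all but the weakest $\lceil2e^\gamma b\rceil$ would have $X_y\ge2b$. The mean number decoded would therefore be at most $\min(\Lambda(I_j),Cm)\le Cmx_j$. Put $\Pi_j=\prod_{i<j}(1-\beta_i)$, so that $\sum_j\Pi_j\beta_j\le1$. Hölder's inequality gives

$$T\le1+Cm\sum_j\Pi_j\beta_j^{1/r}\le1+Cm\sum_j(\Pi_j\beta_j)^{1/r}\le CmK^{1-1/r}.$$

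The two choices of $r$ give the two stated upper bounds.

*Lower bounds.* A scheduler can choose $\max(1,\lfloor b/4\rfloor)$ nodes from each of $\kappa K$ unit intervals in $[2K/3,K]$, spaced a large constant apart. These nodes exist with probability tending to one, and all of them have $X_y\le b$. Hence $T_{\rm perf}\ge\kappa bK$.

Next, give $\Lambda$ density $\kappa_0mK^{-1/m}$ on $[2K/3,5K/6]$. By (4), the mean number of bad packets is at most $(C\kappa_0)^m\le1/2$ for a small constant $\kappa_0$ and large $n$. The number of packets is concentrated around its mean, so $T_{\rm coop}\ge\kappa mK^{1-1/m}$.

In the last regime, give $\Lambda$ density $(1-2\varepsilon)\gamma b$ on $[2\ln b,(1-\varepsilon)K]$, for a small $\varepsilon$. On this interval, $M\le(1-\varepsilon)b$ for large $n$. By (5), the mean number of bad packets is at most $2\gamma bKe^{-\varepsilon^2b/4}$, which tends to zero. Let $\varepsilon\to0$. □

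By Theorems 1 and 3, every equilibrium satisfies

$$\frac T{T_{\rm perf}}=\Theta\Big(\frac b{\ln n}\ln\Big(1+\frac{\ln n}b\Big)\Big).$$

This ratio stays away from zero exactly when $b=\Omega(\ln n)$. The ratio $T_{\rm coop}/T_{\rm perf}$ does so exactly when $b=\Omega(\ln\ln n)$. We next identify the limit above the selfish threshold.

THEOREM 4. *In the model of Section 2, suppose $b/\ln n\to\infty$ and $b=n^{o(1)}$. Then, uniformly over Nash equilibria,*

$$T=\Big(\frac c{1+c}+o(1)\Big)\frac\alpha2\,b\ln n=\Big(\frac c{1+c}+o(1)\Big)T_{\rm perf}.$$

PROOF. By (7), it suffices to show $|\Lambda|=(1+o(1))\gamma bK$. Since $S(K)>0$, all packets are decoded with probability at least $\tau$. Their number is Poisson with mean $|\Lambda|$. Thus (12) forces $|\Lambda|\le(1+\varepsilon)J_\varepsilon$ for every fixed $\varepsilon$ and large $n$. This is the upper bound.

*Step 1: $S(K)\ge e^{-o(b)}$.* Fix $\varepsilon\in(0,1/8)$. Let $u$ be the largest level with $M(u)\ge(1-\varepsilon)b$, or $u=-\infty$ if there is none. Property 8 gives

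$$S(K)\ge S(u)e^{-CK/\varepsilon}=S(u)e^{-o(b)}.$$

It remains to bound $S(u)$ when $u$ is finite. Then $u<K$, since $M(K)=\nu\le b/2$. Also, $u$ belongs to the support of $\Lambda$, since $M$ is non-decreasing off the support. Interference contributes at least $3b/8$ to $M(u)$. By Property 1(c), some interval $I=[u,u+C]$ contributes at least $b/4$.

For $t\in[0,1]$, let $\eta_t$ be Poisson with intensity $\Lambda+8\varepsilon t\Lambda|_I$, coupled increasingly with $\eta_0=\eta$. In $\eta_1$, the variable $X_u$ has mean at least $(1+\varepsilon)b$ and variance at most $Cb$. It exceeds $(1+\varepsilon/2)b$ with probability $1-o(1)$. Using the independent mark of a packet added at $u$, we obtain

$$\mathbb P\{B(\eta)=\infty,\ B(\eta_1+u)<\infty\}\ge\kappa_\varepsilon>0. \tag{13}$$

Put $f_t(z)=\mathbb P\{B(\eta_t)=\infty,\ B(\eta_t+z)<\infty\}$. The Poisson perturbation formula [12] gives

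$$-\frac d{dt}\mathbb P\{B(\eta_t)=\infty\}=8\varepsilon\int_If_t\,d\Lambda.$$

So the left side of (13) equals $f_1(u)+8\varepsilon\int_0^1\int_If_t\,d\Lambda\,dt$.

The likelihood ratio of $\eta_t$ with respect to $\eta$ has second moment $\exp(64\varepsilon^2t^2\Lambda(I))$. For support points $z\ge u$, the Cauchy–Schwarz inequality and Property 1(a) give

$$f_t(z)\le e^{C\varepsilon^2b}\big(p(z)+q(z)\big)^{1/2}\le e^{C\varepsilon^2b}S(u)^{1/2}.$$

Hence $\kappa_\varepsilon\le Cb\,e^{C\varepsilon^2b}S(u)^{1/2}$, and $S(K)\ge\exp(-C\varepsilon^2b-o(b))$. Since $\varepsilon$ is arbitrary, Step 1 follows.

*Step 2: almost all levels are fully loaded.* Fix $\varepsilon\in(0,1/8)$, and choose $\sigma\in(0,1/2)$ with $e^{2\gamma\sigma}(1-2\varepsilon)\le1-\varepsilon$. Suppose that $M(u)\le(1-2\varepsilon)b$ for some $u\in[2\ln b,K-1]$.

The interval $[u+\sigma,u+2\sigma]$ holds at least $\sigma b^2$ nodes on average. By Property 1(c), it contains a level $v$ with $g(v)\le\tau$. On $[u,v]$ we have $M\le(1-\varepsilon)b$. Property 4, (6) and (5) give

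$$\big(1-\chi(e^{-\gamma\sigma})-4^{-m}\big)S(u)\le Z(u,v)\le Cb\,e^{-\varepsilon^2b/4}.$$

The factor on the left tends to a positive constant, so this contradicts Step 1 for large $n$. Thus $M>(1-2\varepsilon)b$ throughout $[2\ln b,K-1]$, and (3) gives $|\Lambda|\ge(1-2\varepsilon-o(1))\gamma bK$. □

### 3.5 Example: Narrowband and Spread Spectrum Networks

Take $\alpha=4$ and $c=1$. The theorems give the following throughputs.

| Processing gain | Perfect information | Own location, cooperative | Own location, selfish |
|---|---|---|---|
| fixed $b<1$ | $\Theta(\ln n)$ | $\Theta((\ln n)^{1/2})$ | $\ln\ln n+O(1)$ |
| fixed $b\in[1,2)$ | $\Theta(\ln n)$ | $\Theta((\ln n)^{2/3})$ | $3\ln\ln n+O(1)$ |
| $b=\sqrt{\ln n}$ | $\sim2(\ln n)^{3/2}$ | $\sim2(\ln n)^{3/2}$ | $\Theta(\ln n\ln\ln n)$ |
| $b=(\ln n)^2$ | $\sim2(\ln n)^3$ | $\sim2(\ln n)^3$ | $\sim(\ln n)^3$ |

Theorem 4 also has an information theoretic reading. Assign each packet the Gaussian rate $\ln(1+1/b)$ that corresponds to SINR $1/b$. The equilibrium sum rate is then $(\frac c{1+c}+o(1))\frac\alpha2\ln n$. For $\alpha>2$ and fixed $\nu>0$, the total received power is of order $n^{\alpha/2}$ in probability, so the Gaussian multiple access sum capacity is $(1+o(1))\frac\alpha2\ln n$. In this regime, a large failure cost brings every equilibrium arbitrarily close to capacity in ratio, and no node has to report its location.

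## 4. EXTENSIONS AND FUTURE WORK

The ideal threshold receiver declares $y$ bad exactly when $X_y>b$. The proofs of Properties 4 and 6 do not apply to it, because a very weak packet can spoil one that barely meets the threshold. The order of growth at a fixed non-integer gain is nevertheless the same.

THEOREM 5. *Consider the ideal threshold receiver with a fixed non-integer $b>0$ and $\nu\le b/2$. Nash equilibria exist, and every equilibrium has $T=\Theta(\ln\ln n)$ for large $n$.*

PROOF. For each $v$, almost surely no inverse SINR in $\eta+v$ equals $b$, so $g,p,q$ remain continuous. The proofs of existence, Properties 1 and 2, and (8) apply unchanged. Since $b>m-2$, Markov's inequality and (4) give

$$\mathbb P\{X_y>(b+m-2)/2\}\le CM(y)^{m-1},\qquad\mathbb P\{X_y>b-1\}\le CM(y)^{m-2}. \tag{14}$$

Now take $W$ to be an integer with $(1+b)e^{-\gamma(W-1)}\le1$ and $e^{-\gamma W}\le(b-m+2)/2$.

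*Upper bound.* Let $\lambda_k=\Lambda[k,k+1)$. Let $\mathcal G_k$ be the event that $\eta\cap(-\infty,k)$, sent alone, has no bad packet. Put $Q_k=\mathbb P(\mathcal G_k)-\tau\ge S(k)>0$. With probability at least $\kappa\lambda_k^m$, independently of $\mathcal G_k$, some subinterval of $[k,k+1)$ of length $\delta$ has at least $m$ packets. Hence

$$Q_k-Q_{k+1}\ge\kappa\lambda_k^m. \tag{15}$$

For an integer $k$ with $u_0\le k\le K'':=K-(m/\gamma)\ln K$, choose $v\in[k+W,k+W+1]$ with $g(v)\le\tau$. By (14), $Z(k,v)\le CM(k)^{m-1}$. Therefore

$$Q_k\le CM(k)^{m-1}+\mathbb P\{\mathcal G_k,\ B(\eta+v)<k,\ X_v\le b\}.$$

On the last event, $v$ and all weaker packets together have no more power than a single packet $z\in[k,k+1)$. Adding $z$ to $\eta$ thus violates $\mathcal G_{k+W+1}$. Let $N_k$ count the packets in $[k,k+1)$. Integrating over $z$ with the Mecke formula, we get

$$\lambda_kQ_k\le CM(k)^m+\mathbb E[N_k;\ \mathcal G_k\setminus\mathcal G_{k+W+1}]\le CM(k)^m+m(Q_k-Q_{k+W+1})+\lambda_k^m.$$

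Jensen's inequality gives $\sum_{j\le k\le K''}M(k)^m\le C\sum_{k\ge j}\lambda_k^m+CK^{-m}$. By (15) and (8), for $u_0\le j\le K''$,

$$V_j:=\sum_{j\le k\le K''}\lambda_kQ_k\le CQ_j.$$

Hence $V_{j+1}\le e^{-\kappa\lambda_j}V_j$. If $\Lambda(-\infty,j]$ exceeds a constant, choose an integer $i\in[u_0,j)$ with $1\le\Lambda[i,j)\le C$, so that $Q_j\le V_i$. It follows that

$$S(j)\le Q_j\le Ce^{-\kappa\Lambda(-\infty,j]}\qquad(j\le K'').$$

The summation in Theorem 1 now gives $\Lambda(-\infty,K'']\le C\ln K$. The remaining levels have mass at most $C\ln K$ by Property 1(c).

*Lower bound.* Put $\theta=\gamma/(2+2\gamma)$. We show that $\Delta=\Lambda(\theta\ell,3\ell]$ is at least $\kappa$ whenever $\ell$ lies between a large constant and $K/3$. Summing over a geometric sequence of $\ell$ then gives $|\Lambda|\ge\kappa\ln K$.

Assume $\Delta\le1$, and let $w(v)=\nu e^{-\gamma(K-v)}+\int e^{-\gamma|z-v|}\Lambda(dz)$. This function changes by a bounded factor over a unit interval. Averaging over unit intervals in $[\ell,2\ell]$, we find $v$ there with $g(v)\le\tau$ and $w(v)\le C\Delta/\ell+Ce^{-\kappa\ell}$. By (2),

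$$S(v)\le\mathbb P\{X_v>b\}+\int_{-\infty}^v\mathbb P\{X_y\le b<X_y+e^{-\gamma(v-y)}\}\,\Lambda(dy).$$

By (14), the first term and the levels $y\ge v-W$ contribute at most $Cw(v)^{m-1}$. By (14), Property 2 and (8), the levels $\theta\ell<y<v-W$ contribute at most $C\Delta S(\theta\ell)$.

Between consecutive packets, $X_y$ is a constant multiple of $e^{\gamma y}$. In each such gap, the levels $y\le\theta\ell$ satisfying the event in the integral have Lebesgue measure at most $Ce^{-\gamma(1-\theta)\ell}$. The mean number of gaps meeting $(-\infty,\theta\ell]$ is at most $C\ell$, and $\Lambda$ has density at most $e^{\theta\ell}$ there. So these levels contribute at most $C\ell e^{-\gamma\ell/2}$.

Combining these bounds with Property 1(b), we obtain

$$e^{-1}S(\theta\ell)\le S(v)\le C\Delta S(\theta\ell)+C(\Delta/\ell)^{m-1}+Ce^{-\kappa\ell}.$$

Divide by $S(\theta\ell)$ and use (8). For large $\ell$ this forces $\Delta\ge\kappa$. □

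For the ideal threshold receiver, we have not determined the leading constant, nor treated integer or growing $b$. Our analysis also uses a Poisson population and a common cost, whereas [1] has a fixed number of nodes with individual costs. It would be interesting to know whether costs assigned by node identity can close the gap between the selfish and cooperative throughputs.

## 5. CONCLUSIONS

We have studied the location based random access game with a cancelling sink, a Poisson population and a common failure cost. Under the assumptions of Section 2, large networks have no cut-off equilibrium, and all equilibria have throughput of order $b^2\ln(1+\frac{\ln n}b)$.

At a fixed processing gain, the throughput grows like $\ln\ln n$, with an explicit constant that does not depend on the path loss exponent or the shape of the decoding curve. For $\ln n\ll b=n^{o(1)}$, selfish nodes that know only their own locations obtain asymptotically the fraction $\frac c{1+c}$ of the perfect information throughput. To reach a constant fraction of that throughput, they need exponentially more processing gain than cooperative nodes with the same information.
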